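# THE DETECTION BOUNDARY FOR STUDENTISED MEANS FROM UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Higher criticism is commonly applied to $p$ Studentised means, each computed from $N\ll p$ observations on a population whose distribution is unknown. We determine which sparse signals can be detected from these statistics. Assume only a moment bound of order greater than two, and let $\log p\ll N=p^{o(1)}$. Suppose that $p^{1-\beta}$ of the statistics have noncentrality at least $\sqrt{2r\log p}$. For $\beta\le\frac34$ the minimax detection boundary is
$$r=\max_{0<\alpha\le\pi/4}(\beta-2\alpha/\pi)\tan^2\alpha .$$
It lies strictly above the Gaussian boundary of Ingster, Donoho and Jin precisely when $\beta<\frac12+\frac1{2\pi}$. An explicit oscillatory statistic attains it, adaptively and under local dependence, without estimating any distribution. No monotone test, and in particular no thresholded form of higher criticism, improves on the boundary of Bonferroni's test. We also give sample sizes at which the Gaussian boundary returns. For exponential tails the change occurs at $N\asymp(\log p)^2$.

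**KEYWORDS.** Distribution approximation, harmonic measure, heavy tails, Hermite polynomial, higher criticism, minimax testing, self-normalised sum, signal detection, sparsity.

**SHORT TITLE.** Detection from Studentised means.

## 1 Introduction

Ingster (1997) and Donoho and Jin (2004) identified the weakest sparse signals that can be detected among $p$ normal test statistics, and Donoho and Jin showed that higher criticism detects them. The method looks for an excess of significant results that may be barely larger than $p^{1/2}$. It is therefore sensitive to very small errors in the null distribution. In applications the statistics are often Studentised means of small samples, they are often all that is reported, and their null distributions depend on populations about which little is known.

Delaigle and Hall (2009) asked how accurate a distribution approximation has to be in this situation. They considered Studentised means with bounded fourth moments and sample size $N\gg(\log p)^4$. They proved that the deterministic part of higher criticism, centred at the true null distributions, is polynomially large above the Gaussian boundary. They also explained how errors accumulate when those distributions are approximated, and proposed thresholding as a remedy. This leaves open what a test that does not know the distributions can achieve.

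We answer that question, and find a new phase of the detection boundary. An occasional outlier deflates a Studentised mean, and mixtures of deflated null statistics can imitate a sparse signal with great accuracy. That accuracy is governed by the harmonic measure of a radius in a disc, which is how $\pi$ enters the result. The same analysis produces oscillating test functions whose null expectation is nearly as small as $p^{-1/2}$ for every admissible population. This is so even though the normal approximation may be accurate only to a power of $1/\log p$.

The closest earlier results take $N=p^\theta$ with $0<\theta<1$. Delaigle, Hall and Jin (2011) calibrated higher criticism by the bootstrap. Given sufficiently many moments, they reached the Gaussian boundary for $\beta\ge(3-\theta)/4$. Zhong, Chen and Xu (2013) obtained the same boundary for thresholded sample means. They reached the whole Gaussian boundary under the assumption that the null mean of their statistic can be estimated accurately enough. Qiu (2025) found the limit law of higher criticism for dependent $t$ statistics with $2+\delta$ moments, using only polynomially small significance levels. As $\theta\to0$ these methods retain only the extreme tail. The maximum statistic is optimal for $\beta\ge\frac34$; see arXiv:2612.20356 (2026) for its self-normalised version. Tail approximations for Studentised means are due to Shao (1997, 1999), and their use in multiple testing was studied by Fan, Hall and Yao (2007). To our knowledge, the only lower bound previously available in this problem was the Gaussian one.

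Several of our tools have precedents. Efron (1969) discussed the conservatism of Student's statistic under long tails, and Zhao, Small and Su (2019) studied the damage that conservative $p$-values do to global tests. Oscillating test functions were used in normal mixtures by Jin and Cai (2007) and Carpentier and Verzelen (2019). The construction of indistinguishable mixtures by duality follows Lepski, Nemirovski and Spokoiny (1999). Complex analysis was applied to dual problems of this kind by Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017).

Section 2 describes the test. Theorem 3.1 shows that it succeeds above the new boundary whenever $N/\log p\to\infty$, and Theorem 3.2 shows that every test fails below that boundary when $N$ is small. Theorem 4.1 gives the exact boundary for monotone tests. Theorem 4.2 recovers the Gaussian boundary for larger samples. In particular, when $N=p^\theta$ it does so for all $\beta$, given $2+\theta^{-1}$ moments. The boundaries are compared numerically in section 5, and proofs are in section 6 and the Appendix.

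## 2 Methodology

### 2.1 Signal detection from Studentised means

For $1\le j\le p$, let $X_{1j},\dots,X_{Nj}$ be independent with distribution $F_j$, mean $\mu_j$ and variance $\sigma_j^2$. The $F_j$ are unknown and may all differ, and $N=N(p)$. We observe only
$$T_j=\sum_iX_{ij}\Big/\Big(\sum_iX_{ij}^2\Big)^{1/2},\qquad 1\le j\le p,$$
with $0/0=0$. Equivalently, we observe Student's statistics $t_j=T_j\{(N-1)/(N-T_j^2)\}^{1/2}$. A *test* is a measurable function $\varphi(T_1,\dots,T_p)$ with values in $[0,1]$.

Throughout, $\ell=\log p$, and $Z$ denotes a standard normal variable or vector. Given $0<\beta<1$ and $r>0$, the hypotheses are
$$H_0:\ \mu_j=0\text{ for all }j,\qquad H_1(\beta,r):\ \#\{j:N^{1/2}|\mu_j|/\sigma_j\ge(2r\ell)^{1/2}\}\ge p^{1-\beta}.$$
Under $H_1$ the remaining means are unrestricted.

### 2.2 The effect of an unknown distribution

This subsection is motivation only. A sample that contains a few observations of order $N^{1/2}\sigma_j$ has an inflated sum of squares. Its null Studentised mean then behaves like $v^{1/2}Z$ for some $v<1$, apart from a bounded shift. When $N=p^{o(1)}$, a moment bound allows such samples to have probability $p^{-o(1)}$. They can thus be far more numerous than the signals.

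A statistic $\sum_jf(T_j)$, scaled so that $Ef(Z)^2\approx1$, fluctuates on the scale $p^{1/2}$. We should therefore ask that $Ef(v^{1/2}Z)$ be of order $p^{-1/2}$ for all $v\le1$. The centred indicator functions used in higher criticism achieve this only in the extreme tail.

### 2.3 Oscillatory criticism

Fix $0<\epsilon\le\frac1{10}$, and define
$$f_\lambda(t)=e^{t^2/4}\int_{-\infty}^\infty\cos\big(\tfrac14t^2\sinh2s-\lambda\ell s\big)\,e^{-\epsilon\ell s^2}\,ds.\tag{2.1}$$
Without the Gaussian factor, the integral would be a multiple of the Macdonald function $K_{i\lambda\ell/2}(t^2/4)$. Let $\Lambda$ be the grid of spacing $\epsilon$ in $[2/\pi,1]$ that starts at $2/\pi$, and put
$$\mathrm{oc}=\max_{\lambda\in\Lambda}\,p^{-1/2}\sum_{j=1}^pf_\lambda(T_j),\qquad u=\{2(1+\epsilon)\ell\}^{1/2}.$$
The frequency $\lambda$ takes the place of the significance level in higher criticism, and no centring is needed. Our test is
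$$\varphi_\epsilon=1\quad\text{if}\quad\max_j|T_j|>u\ \ \text{or}\ \ \mathrm{oc}>p^{3\epsilon},\qquad\varphi_\epsilon=0\quad\text{otherwise}.\tag{2.2}$$

## 3 Theoretical properties

### 3.1 Conditions and boundaries

Let $\Psi(x)=x^k$ with $k>2$, or $\Psi(x)=\exp(x^\gamma)$ with $0<\gamma<2$. Fix $B>E\Psi(|Z|)$ and a sequence $1\le\kappa_p=p^{o(1)}$.

**Condition A**

(A1) Each $F_j$ lies in the class $\mathcal F$ of distributions with $0<\sigma<\infty$ and $E\Psi(|X-\mu|/\sigma)\le B$.

(A2) For each Borel function $g$ with $|g|\le1$, we have $\operatorname{var}\sum_jg(T_j)\le\kappa_p\{1+\sum_jEg(T_j)^2\}$.

Condition (A1) permits skewed and discrete populations. Condition (A2) holds under independence. For suitable $\kappa_p$ it also holds if the $T_j$ have a dependency graph of degree $p^{o(1)}$, or are strongly mixing at an exponential rate.

The risk of a test is
$$\mathcal R(\varphi)=\sup_{H_0}E\varphi+\sup_{H_1(\beta,r)}E(1-\varphi),$$
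where the suprema are over all joint distributions that satisfy Condition A.

Bonferroni's boundary is $\rho_{\rm B}(\beta)=(1-\sqrt{1-\beta})^2$. The Gaussian boundary $\rho_0(\beta)$ equals $(\beta-\frac12)_+$ for $\beta\le\frac34$, and $\rho_{\rm B}(\beta)$ otherwise. Define $\rho_t(\beta)=\rho_{\rm B}(\beta)$ for $\beta>\frac34$, and
$$\rho_t(\beta)=\max_{0<\alpha\le\pi/4}(\beta-2\alpha/\pi)\tan^2\alpha\qquad\text{for }\beta\le\tfrac34.\tag{3.1}$$
Put $\beta_0=\frac12+\frac1{2\pi}\approx0.659$. Differentiation in (3.1) gives
$$\rho_t(\beta)=\begin{cases}\dfrac{\sin^3\alpha}{\pi\cos\alpha},\ \text{ where }2\alpha+\sin\alpha\cos\alpha=\pi\beta,&0<\beta\le\beta_0,\\[2mm]\beta-\frac12,&\beta_0<\beta\le\frac34,\\[1mm](1-\sqrt{1-\beta})^2,&\frac34<\beta<1.\end{cases}$$
Thus $\rho_t>\rho_0$ exactly when $\beta<\beta_0$. Also $\rho_t<\rho_{\rm B}$ for $\beta<\frac34$. In the first phase this holds because $\rho_{\rm B}(\beta)=\max_\alpha(\beta-\sin^2\alpha)\tan^2\alpha$ and $\sin^2\alpha<2\alpha/\pi$ on $(0,\pi/4)$.

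### 3.2 Attaining the boundary

**Theorem 3.1.** *Assume that $N/\log p\to\infty$. If $r>\rho_t(\beta)$, then $\mathcal R(\varphi_\epsilon)\to0$ for each sufficiently small $\epsilon>0$. Moreover, there is a sequence $\epsilon_p\to0$, not depending on $(\beta,r)$, such that $\mathcal R(\varphi_{\epsilon_p})\to0$ whenever $r>\rho_t(\beta)$.*

### 3.3 Impossibility below the boundary

**Condition B**

$N\ge3$ and $\log\Psi(N^{1/2})=o(\log p)$.

Under a moment bound this says that $N=p^{o(1)}$. When $\Psi(x)=\exp(x^\gamma)$ it says that $N=o\{(\log p)^{2/\gamma}\}$.

**Theorem 3.2.** *If Condition B holds and $r<\rho_t(\beta)$, then $\inf_\varphi\mathcal R(\varphi)\to1$.*

The two theorems show that $\rho_t$ is the exact boundary when $N/\log p\to\infty$ and Condition B holds. This covers fourth moments and polylogarithmic sample sizes, the regime considered by Delaigle and Hall (2009). The lower bound uses only independent components, equal positive signals, and finite mixtures of normal populations.

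**Remark 3.1:** *Sample size needed for the Gaussian boundary.* Theorem 3.2 applies along subsequences. Under a moment bound, consistent detection at any point below $\rho_t$ therefore requires $N$ to grow at least as fast as a power of $p$.

**Remark 3.2:** *Information lost by reporting only $t$ statistics.* The populations in the lower bound can be rescaled to have unit variance without changing the $T_j$. For independent components with unit variances, the raw-data statistic $(N-1)^{-1}\sum_j\sum_{i\ne i'}X_{ij}X_{i'j}$ of Chen and Qin (2010) has mean $M=N\sum_j\mu_j^2$ and variance $O(p+M)$. It detects every $r>0$ when $\beta\le\frac12$. Since $\rho_t>0$, the reduction to Studentised means itself changes the phase diagram.

## 4 Further results

### 4.1 Monotone tests

Call a test *monotone* if it is a nondecreasing function of $(|T_1|,\dots,|T_p|)$. Two-sided higher criticism is monotone for every nonrandom choice of threshold, critical value and approximating distributions. So are the usual rules for combining two-sided $p$-values, such as those of Fisher and Simes.

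**Theorem 4.1.** *If Condition B holds and $r<\rho_{\rm B}(\beta)$, then the infimum of $\mathcal R(\varphi)$ over monotone tests converges to 1. If $N/\log p\to\infty$ and $r>\rho_{\rm B}(\beta)$, then for small $\epsilon$ the test that rejects when $\max_j|T_j|>u$ has risk converging to 0.*

Under Condition B, therefore, any test that succeeds between $\rho_t$ and $\rho_{\rm B}$ must sometimes treat a larger value of $|T_j|$ as weaker evidence.

### 4.2 Recovering the Gaussian boundary

When deflated statistics are rare enough, simpler test functions can be used. Let $He_n$ be the Hermite polynomials, defined by $e^{zt-z^2/2}=\sum_nHe_n(t)z^n/n!$. Define $\varphi'_\epsilon$ as in (2.2), but with $\Lambda=\{\epsilon,2\epsilon,\dots\}\cap(0,1]$ and with $f_\lambda$ replaced by $He_n/\sqrt{n!}$, where $n=2\lceil\lambda\ell/2\rceil$.

**Theorem 4.2.** *Assume either that $\Psi(x)=x^k$ and $N^{k-2}\ge p$, or that $\Psi(x)=\exp(x^\gamma)$ and $N/(\log p)^{2/\gamma}\to\infty$. Then the conclusions of Theorem 3.1 hold with $\varphi'_\epsilon$ and $\rho_0$ in place of $\varphi_\epsilon$ and $\rho_t$. If $r<\rho_0(\beta)$, then $\inf_\varphi\mathcal R(\varphi)\to1$.*

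For exponential tails, where $\gamma=1$, the boundary is thus $\rho_t$ when $\log p\ll N\ll(\log p)^2$, and $\rho_0$ when $N\gg(\log p)^2$.

**Remark 4.1:** *The intermediate range.* Suppose that $\Psi(x)=x^k$, that $N=p^\theta$ with $0<\theta<1/(k-2)$, and that $\beta<\beta_0$. Our results place the boundary between $\rho_0$ and $\rho_t$, but do not identify it.

## 5 Numerical comparison of the boundaries

Table 1 evaluates the three formulae. As $\beta\to0$ we have $\rho_t(\beta)\sim\pi^2\beta^3/27$ and $\rho_{\rm B}(\beta)\sim\beta^2/4$. The critical values in (2.2) are designed for asymptotic theory, and we make no claim about finite-sample performance.

Table 1: *Detection boundaries.*

| $\beta$ | 0.30 | 0.40 | 0.50 | 0.55 | 0.60 | 0.70 | 0.75 |
|---|---|---|---|---|---|---|---|
| Normal populations, $\rho_0$ | 0 | 0 | 0 | 0.050 | 0.100 | 0.200 | 0.250 |
| Unknown populations, $\rho_t$ | 0.011 | 0.027 | 0.056 | 0.079 | 0.110 | 0.200 | 0.250 |
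| Monotone tests, $\rho_{\rm B}$ | 0.027 | 0.051 | 0.086 | 0.108 | 0.135 | 0.205 | 0.250 |

## 6 Technical arguments

### 6.1 Analytic preliminaries

The letters $C$ and $c$ denote positive constants. We use three terms for sequences indexed by $p$.

- A quantity is *negligible* if it is $O(p^{-C})$ for every $C$.
- Functions $\omega$ on $\mathbb C^d$ are *vanishing* if, on each bounded open set, they are eventually holomorphic and converge uniformly to zero.
- Polynomials $q$ on $\mathbb C^d$ are *mild* if $\log|q|=o(\ell)$ uniformly on compact sets, and $|q(\zeta)|\le\exp\{o(\ell)(1+\|\zeta\|)\}$ uniformly on $\mathbb C^d$.

If $a$ is entire and $\log|a|=o(\ell)$ on compact sets, then $a=e^{\ell\omega}$ with $\omega$ vanishing, by the Borel–Carathéodory inequality. If in addition $a$ is real on the real axis and $a(0)>0$, then $\omega$ can be taken real there. Mildness is preserved by products and by affine substitutions with bounded coefficients.

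**Lemma 6.1.** (a) *Let $R\to\infty$, and let $\omega$ be holomorphic and $o(1)$ on the polydisc of radius $R^2$. The Taylor polynomial $q$ of $e^{\ell\omega}$ of degree $\lfloor\ell\rfloor$ is mild, and the moduli of its coefficients sum to $p^{o(1)}$. The difference $q-e^{\ell\omega}$ is negligible on the polydisc of radius $R$.*

(b) *If $q$ is mild, then $\log|Eq(b+\ell^{-1/2}\Gamma Z)|=o(\ell)$, uniformly over bounded complex vectors $b$ and matrices $\Gamma$.*

*Proof.* (a) By Cauchy's estimates, coefficients of total degree $i$ are at most $p^{o(1)}R^{-2i}$. Hence $|q(\zeta)|\le p^{o(1)}(1+\|\zeta\|/R^2)^\ell$, and on the smaller polydisc the remainder is at most $p^{o(1)}\sum_{i>\ell}(i+1)^dR^{-i}$. All the claims follow.

(b) After an affine substitution we may assume that $b=0$ and $\Gamma$ is the identity. Write $q=e^{\ell\omega}$ on bounded sets. The contraction principle gives a point $\zeta_0=\nabla\omega(\zeta_0)$ with $\zeta_0\to0$. Shifting the contour,
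$$Eq(\ell^{-1/2}Z)=(\ell/2\pi)^{d/2}\int_{\mathbb R^d}q(\zeta_0+x)\,e^{-\ell(\zeta_0+x)\cdot(\zeta_0+x)/2}\,dx.$$
The region $\|x\|>1$ contributes at most $p^{-1/2+o(1)}$. For $\|x\|\le1$ the integrand is $\exp[\ell\{c_p-\frac12\|x\|^2+o(1)\|x\|^2\}]$, where $c_p\to0$. By dominated convergence this region contributes $\{1+o(1)\}e^{\ell c_p}$. ∎

### 6.2 Complex moment generating functions of a Studentised mean

In sections 6.2 and 6.3 we assume that $h=(\ell/N)^{1/2}\to0$. Consider one component, with $F\in\mathcal F$ scaled so that $\sigma=1$. Write $\mu=mh$ and $U=\ell^{-1/2}T$. Until further notice $|m|\le3$, so that $E|X|^k\le C$ for some $k>2$.

Fix $c_0\in(2/k,1)$, and call $X_i$ *large* if $|X_i|>h^{-c_0}$. The number $J$ of large observations is binomial, with mean at most $C\ell h^{c_0k-2}$. With $\delta_p=\{\log(1/h)\}^{-1/2}$, the probability
$$P(J>\delta_p\ell)\le(Ch^{c_0k-2}/\delta_p)^{\delta_p\ell}$$
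is negligible. Let $P^*$ and $E^*$ refer to conditioning on the positions and values of the large observations, in any configuration with $J\le\delta_p\ell$. Put
$$v=\Big(1+N^{-1}\sum_{\rm large}X_i^2\Big)^{-1}.$$
Since $E(X^2;|X|>h^{-c_0})\to0$, we have $v\to1$ in probability. All estimates below are uniform in $F$ and in the configuration.

**Proposition 6.2.** *There is an event $\mathcal E\subseteq\{J\le\delta_p\ell\}$, with $P^*(\mathcal E^c)$ negligible, on which $N^{-1}\sum_iX_i^2=v^{-1}+o(1)$. There are vanishing functions $\omega_1,\omega_2$ on $\mathbb C$, real on the real axis, with the following properties. For bounded complex $z$,*
$$M(z)\equiv E^*(e^{\ell zU};\mathcal E)=\exp\big[\ell\{v^{1/2}mz+\tfrac12vz^2+\omega_1(z)\}\big].\tag{6.1}$$
*For $w$ in a compact subset of $\{\operatorname{Re}w<1\}$, with $y=w/(1-vw)$, and up to a negligible additive error,*
$$H(w)\equiv E^*(e^{wT^2/2};\mathcal E)=(1-vw)^{-1/2}\exp\big[\ell\{\tfrac12m^2vy+\omega_2(y)\}\big].\tag{6.2}$$

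No rate is claimed for $\omega_2$. What we shall use is that the right side of (6.2) continues analytically beyond $\operatorname{Re}w=1$, and that the additive error is negligible.

*Proof. Step 1: the small observations.* Under $P^*$ these are independent and identically distributed, with mean $mh+o(h)$ and second moment $1+o(1)$. They satisfy $h|X_i|\le h^{1-c_0}\to0$. For one of them, and bounded $\zeta\in\mathbb C^2$, Taylor expansion gives
$$E^*\exp(\zeta_1hX+\zeta_2h^2X^2)=1+h^2\{m\zeta_1+\zeta_2+\tfrac12\zeta_1^2+o(1)\}.$$
Let $R\to\infty$, and define
$$A_1=(N\ell)^{-1/2}\sum_{\rm small}X_i,\qquad A_2=R^5\Big(N^{-1}\sum_{\rm small}X_i^2-1\Big).$$
Since $(N-J)h^2\sim\ell$, if $R$ diverges slowly enough then
$$E^*e^{\ell\zeta\cdot A}=\exp\big[\ell\{m\zeta_1+\tfrac12\zeta_1^2+\omega(\zeta)\}\big],\tag{6.3}$$
where $\omega$ is holomorphic and $o(1)$ on the polydisc of radius $R^2$. Take $\mathcal E=\{J\le\delta_p\ell,\ |A_1|\le R,\ |A_2|\le R\}$. By (6.3), for each $C$,
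$$E^*\{e^{C\ell(1+\|A\|)};\mathcal E^c\}\le p^{-R}E^*e^{(C+1)\ell(1+\|A\|)}\quad\text{is negligible}.\tag{6.4}$$
This proves the assertions about $\mathcal E$.

Next, $U=g(A)$, where
$$g(\zeta)=(v^{1/2}\zeta_1+a)(1+vR^{-5}\zeta_2)^{-1/2},\qquad a=v^{1/2}(N\ell)^{-1/2}\sum_{\rm large}X_i.$$
The Cauchy–Schwarz inequality gives $a^2\le J/\ell\to0$. Hence $g(\zeta)-v^{1/2}\zeta_1=o(1)$ on the polydisc of radius $R^2$.

*Step 2: proof of (6.1).* Apply Lemma 6.1(a) to $\exp[\ell z\{g(\zeta)-v^{1/2}\zeta_1\}]$ and to $e^{\ell\omega(\zeta)}$, obtaining mild polynomials $q_1$ and $q_2$. Up to negligible errors,
$$M(z)=E^*\{e^{\ell v^{1/2}zA_1}q_1(A)\}=q_1(\ell^{-1}\nabla)\big\{e^{\ell(m\zeta_1+\zeta_1^2/2)}q_2(\zeta)\big\}\Big|_{\zeta=(v^{1/2}z,\,0)}.$$
The first equality uses (6.4). The second uses (6.3) and Cauchy's estimates on a unit polydisc, together with the bound $\ell^{-i-i'}i!\,i'!\le1$ for $i+i'\le\ell$.

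Let $W=(Z'+iZ'')/\sqrt2$, where $Z'$ and $Z''$ are standard normal in $\mathbb R^2$ and $Z,Z',Z''$ are independent. Let $e_1=(1,0)$. The last expression equals
$$e^{\ell(m\zeta_1+\zeta_1^2/2)}\,E\Big[q_1\big\{(m+\zeta_1+\ell^{-1/2}Z)e_1+\ell^{-1/2}W\big\}\;q_2\big(\zeta+\ell^{-1/2}\overline W\big)\Big].$$
This identity is immediate when $q_1$ and $q_2$ are exponentials of linear forms, and it follows for polynomials by comparing coefficients. By Lemma 6.1(b) the expectation has modulus $p^{o(1)}$, which dominates the negligible errors. Since $M$ is entire and positive on the real axis, (6.1) follows.

*Step 3: proof of (6.2).* Choose $w_1\in(0,1)$ exceeding $\operatorname{Re}w$ throughout the compact set, and put $w_2=w_1-w$. Two Gaussian integrations give
$$H(w)=\frac{\ell}{2\pi(w_1w_2)^{1/2}}\iint M(x_1+ix_2)\exp\Big\{-\frac{\ell x_1^2}{2w_1}-\frac{\ell x_2^2}{2w_2}\Big\}\,dx_1\,dx_2.$$
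Let $q$ be the mild Taylor polynomial of $e^{\ell\omega_1}$, and put $\tilde M(z)=e^{\ell(v^{1/2}mz+vz^2/2)}q(z)$. Then $M-\tilde M$ is negligible on compact sets.

For all $z=x_1+ix_2$, both $|M(z)|$ and $|\tilde M(z)|$ are at most $\exp\{\ell(\frac12x_1^2+4|z|+1)\}$. For $M$ this follows from (6.3) when $|x_1|\le R^2$, and otherwise from the bound $|U|\le R+1$ on $\mathcal E$. Since $w_1<1$, the integrals outside a sufficiently large disc are smaller than any given power of $p$. We may therefore replace $M$ by $\tilde M$ at negligible cost.

The resulting integral is
$$(1-vw)^{-1/2}\,e^{\ell m^2vy/2}\;Eq\{v^{1/2}my+(y/\ell)^{1/2}Z\}.$$
Indeed, for $q(z)=e^{\ell sz}$ this is the formula for a normal variable $U$ with mean $v^{1/2}m+s$ and variance $v/\ell$, and we again compare coefficients. The last factor is a real polynomial in $y$, positive at zero. By Lemma 6.1(b) it has the form $e^{\ell\omega_2(y)}$. ∎

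Now allow any real $m$. Put $x_0=\ell^{-1/2}u=\{2(1+\epsilon)\}^{1/2}$ and $\varpi=P(|T|>u)$.

**Lemma 6.3.** *Uniformly in $F\in\mathcal F$,*
$$\varpi=p^{-(x_0-|m|)_+^2/2+o(1)},\qquad E(e^{T^2/2};|T|\le u)\le p^{1+\epsilon+o(1)}\varpi.\tag{6.5}$$
*Moreover, $p^{(1+\epsilon)/2+o(1)}\varpi$ is an upper bound for $E(e^{T^2/4};|T|\le u)$ when $|m|\ge x_0/2$, and for $E(e^{T^2/4};\mathcal E,|T|>u)$ when $|m|\le x_0/2$.*

*Proof.* Suppose $|m|>3$. We have $T^2=N\bar X^2/(\bar X^2+s^2)$, where $s^2=N^{-1}\sum_i(X_i-\bar X)^2$. With probability at least $\frac12-o(1)$, both $s^2\le2$ and $|\bar X|\ge2.9h$. Hence $\varpi\ge\frac13$ for large $p$, and all the claims are immediate.

Suppose $|m|\le3$. For bounded $x$, (6.1) and Chernoff's bound give
$$P(\mathcal E,|U|>x)\le p^{-(x-|m|)_+^2/2+o(1)}.$$
The Gärtner–Ellis theorem, applied to (6.1) along sequences with $v\to1$ and $m$ convergent, gives the matching lower bound.

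The function $\frac12x^2-\frac12(x-|m|)_+^2$ is nondecreasing for $x\ge0$. The function $\frac14x^2-\frac12(x-|m|)_+^2$ increases up to $2|m|$ and then decreases. The bounds on expectations follow by dividing a bounded range of $|U|$ into short intervals. The range $|U|>x$ contributes at most $p^{-x^2/8}\sup H(\frac34)\le p^{C-x^2/8}$ to the last expectation, which can be ignored when $x$ is a large constant. ∎

### 6.3 Proof of Theorem 3.1

For large $p$ we have $|f_\lambda(t)|\le e^{t^2/4}$. Put $I(f)=E\{f(T);\mathcal E\}$. We shall prove that the following hold for small $\epsilon$ and large $p$, uniformly in $F$.

(i) For each $\lambda\in\Lambda$, we have $I(f_\lambda)\le p^{-1/2+\epsilon}$ if $m=0$, and $I(f_\lambda)\ge-p^{-1/2+\epsilon+m^2/2}$ if $|m|\le x_0/2$.

(ii) If $\beta<\frac34$ and $r<\frac14$, there is a $\lambda\in\Lambda$ such that $I(f_\lambda)\ge p^{\beta-1/2+4\epsilon}$ whenever $2r\le m^2\le\frac12$.

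*Step 1: these properties suffice.* Let $\Pi=\sum_j\varpi_j$. For $f=f_\lambda$, put $S=\sum_jf(T_j)1(|T_j|\le u)$. This equals $\sum_jf(T_j)$ unless the test has already rejected through the maximum. By (A2) and (6.5),
$$\operatorname{var}S\le p^{1+\epsilon+o(1)}(1+\Pi).\tag{6.6}$$
Under $H_0$ we have $\Pi=p^{-\epsilon+o(1)}$, and $ES\le2p^{1/2+\epsilon}$ by (i) and Lemma 6.3. Since $\Lambda$ is finite, Chebyshev's inequality shows that the size tends to zero.

Under $H_1$, if $\Pi\ge p^\epsilon$ then (A2) gives
$$P(\max_j|T_j|\le u)\le\kappa_p(1+\Pi)/\Pi^2\to0.$$
By (6.5) this case always occurs when $r>\rho_{\rm B}(\beta)$ and $\epsilon$ is small. We may therefore assume that $\Pi<p^\epsilon$ and $r\le\rho_{\rm B}(\beta)$. The latter forces $\beta<\frac34$ and $r<\frac14$.

By (6.5), the number of indices with $m_j^2>\frac12$ is at most $p^{\epsilon+(\sqrt{1+\epsilon}-1/2)^2+o(1)}$. This is $o(p^{1-\beta})$ for small $\epsilon$, so (ii) applies to at least $\frac12p^{1-\beta}$ indices. For $|m_j|\le x_0/2$, (6.5) also gives $p^{m_j^2/2}\le p^{1+\epsilon+o(1)}\varpi_j$. The negative contributions allowed by (i) thus total at most $p^{1/2+3\epsilon+o(1)}$.

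By Lemma 6.3, the indices with $|m_j|>x_0/2$, and the truncation errors for the other indices, contribute at most $p^{1/2+2\epsilon}$ to $|ES|$. For the value of $\lambda$ in (ii) we conclude that $ES\ge\frac13p^{1/2+4\epsilon}$. By (6.6), $P(S>p^{1/2+3\epsilon})\to1$.

*Step 2: a contour integral.* To prove (i) and (ii) it is enough to consider sequences along which $m\to m_0$. Put $\chi(\theta)=\lambda(\theta-\frac\pi4)+\epsilon(\theta-\frac\pi4)^2$. Since $\cos^2(\frac\pi4+is)=\frac12(1-i\sinh2s)$, definition (2.1) gives
$$I^*\equiv E^*\{f_\lambda(T);\mathcal E\}=\int_{-\infty}^\infty H(\cos^2\theta)\,e^{\ell\chi(\theta)}\,ds,\qquad\theta=\tfrac\pi4+is.$$
The map $w=\cos^2\theta$ sends the strip $0<\operatorname{Re}\theta<\pi/2$ into $\mathbb C\setminus[1,\infty)$. For $\theta=\alpha+is$ in the strip,
$$|1-vw|\ge v\sin^2\alpha+(1-v)\sin\alpha.\tag{6.7}$$
To verify this, put $a=\sin^2\alpha$, $x=1-v$ and $z=v\sinh^2s$. Direct expansion gives
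$$|1-vw|^2=v^2a^2+2va(x+z)+a(x+z)^2+(1-a)(x-z)^2\ge\{va+a^{1/2}(x+z)\}^2.$$
In particular, $y$ is bounded on compact subsets of the strip, and $\operatorname{Re}(vy)=\operatorname{Re}(1-vw)^{-1}-1\le\cot^2\alpha$.

Define
$$\Phi_p(\theta)=\tfrac12m^2vy+\omega_2(y)+\chi(\theta)-(2\ell)^{-1}\log(1-vw),\qquad\Phi(\theta)=\tfrac12m_0^2\cot^2\theta+\chi(\theta).$$
On compact subsets of the strip, $\Phi_p$ is eventually holomorphic, is real for real $\theta$, and satisfies
$$\operatorname{Re}\Phi_p(\alpha+is)\le\Phi(\alpha)-\epsilon s^2+o(1).\tag{6.8}$$
On the original contour, $|H|\le H(\frac12)\le p^C$. Truncate the integral to $|s|\le s_0$, where $s_0$ is a large constant. Then insert (6.2) and move the contour, using (6.8) on the horizontal sides. Uniformly for $\alpha$ in a compact subinterval of $(0,\pi/2)$, this yields
$$I^*=\int_{-s_0}^{s_0}e^{\ell\Phi_p(\alpha+is)}\,ds+O(p^{-2}).\tag{6.9}$$

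*Step 3: the case $m_0=0$.* Since $\lambda\ge2/\pi$, we have $\chi(0)\le-\frac12+\epsilon\pi^2/16<-\frac12+\epsilon$. Taking $\alpha$ small in (6.8) and (6.9) gives $|I(f_\lambda)|\le p^{-1/2+\epsilon}$ for large $p$.

*Step 4: the case $m_0\ne0$.* Now $\Phi''>0$ on $(0,\pi/2)$. The function $\Phi$ has an interior minimiser $\alpha_0$, and $\Phi(\alpha_0)>-1$.

Along any sequence of configurations with $v\to1$, we have $\Phi_p\to\Phi$ locally uniformly. Hence $\Phi_p$ has a real critical point $\alpha_p\to\alpha_0$, and
$$\Phi_p(\alpha_p+is)=\Phi_p(\alpha_p)-\tfrac12\Phi_p''(\alpha_p)s^2+O(|s|^3).$$
Take $\alpha=\alpha_p$ in (6.9). Laplace's method, with (6.8) controlling $s$ away from zero, shows that $I^*$ is positive and equals $p^{\Phi(\alpha_0)+o(1)}$.

This holds along every sequence with $v\to1$. So there is a $\delta>0$ such that, for large $p$, $I^*\ge0$ whenever $v>1-\delta$. If $v\le1-\delta$, then (6.7) improves (6.8) at $\alpha_0$ by a positive constant, so that $|I^*|\le p^{\Phi(\alpha_0)-c}$. Since $v\to1$ in probability, averaging over configurations gives
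$$I(f_\lambda)\ge p^{\Phi(\alpha_0)+o(1)}>0.\tag{6.10}$$
Together with Step 3, this proves (i).

*Step 5: choice of frequency.* If $m_0^2\ge2r$, then
$$\Phi(\alpha_0)\ge\psi(\lambda)\equiv\min_{0<\alpha<\pi/2}\{r\cot^2\alpha+\lambda(\alpha-\tfrac\pi4)\}.$$
Take $\lambda_0=\max(2/\pi,4r)\le1$. The derivative in $\alpha$ at $\pi/4$ is $\lambda_0-4r\ge0$, so the minimiser satisfies $\alpha\le\pi/4$. Moreover, either $\lambda_0=2/\pi$ or $\alpha=\pi/4$. In both cases,
$$\psi(\lambda_0)=r\cot^2\alpha+2\alpha/\pi-\tfrac12>\beta-\tfrac12,$$
by (3.1). The function $\psi$ is Lipschitz. For small $\epsilon$, the grid point nearest to $\lambda_0$ therefore satisfies $\psi(\lambda)>\beta-\frac12+4\epsilon$, and (6.10) gives (ii).

Finally, diagonalise over the rational pairs $(\beta,r)$ above the boundary to obtain $\epsilon_p$. This suffices because $\rho_t$ is continuous and the alternatives are nested in $\beta$ and $r$. ∎

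### 6.4 Null distributions can reproduce deflation

In sections 6.4 and 6.5 we assume Condition B and work with Student's statistic $t$. We write $a\lesssim b$ for $|a|\le p^{o(1)}b$, uniformly in the functions $f$ concerned, and $Pf$ for $\int f\,dP$.

Let $\mathcal N$ be the set of laws of $t$ generated by those zero-mean $F\in\mathcal F$ that are finite mixtures of unit-variance normal laws. Let $P_{a,v}$ be the law of
$$v^{1/2}(a+Z)\big/\{\chi^2_{N-1}/(N-1)\}^{1/2},$$
with numerator and denominator independent. Put $P_0=P_{0,1}\in\mathcal N$.

**Lemma 6.4.** *Fix $v_0\in(0,1)$, and let $b\ge p^{-2}$. Suppose that $|f|\le p$, $P_0f=0$ and $|Pf|\le b$ for all $P\in\mathcal N$. Then, uniformly in $v_0\le v\le1$,*
$$P_{0,v}f\lesssim b,\qquad\partial_aP_{a,v}f\,\big|_{a=0}\lesssim b.$$

*Proof.* For $x\in\mathbb R^N$ put $g(x)=Ef\{t(x+Z)\}$. This function is symmetric in its arguments. It extends to an entire function with $|g(x)|\le p\,e^{\|\operatorname{Im}x\|^2/2}$. Let $g_3(x_1,x_2,x_3)=g(x_1,x_2,x_3,0,\dots,0)$, and let $D=C_0(N+\ell)^{1/2}$, where $C_0$ is a large constant depending on $v_0$. By Condition B, each of $N$, $D$ and $E\Psi(2D+|Z|)$ is $p^{o(1)}$.

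We shall use Markov's inequality for polynomials: if $q$ has degree $n$, then $\sup|q'|\le2n^2L^{-1}\sup|q|$ on an interval of length $L$.

*Step 1: three contaminations.* Let $G_1,G_2,G_3$ be finitely supported zero-mean laws on $[-2D,2D]$, and consider
$$F=\Big\{\delta_0+\sum_{i=1}^3\eta_i(G_i-\delta_0)\Big\}*\mathrm N(0,1),\qquad0\le\eta_i\le\eta_0.$$
Its variance is at least 1, so $E\Psi(|X|/\sigma)\le E\Psi(|Z|)+3\eta_0E\Psi(2D+|Z|)$. Thus $F\in\mathcal F$ for some $\eta_0=p^{-o(1)}$.

The expectation of $f(t)$ under $F$ is a polynomial in $(\eta_1,\eta_2,\eta_3)$, of degree at most $N$ and bounded by $b$. Its mixed derivative $\partial_{\eta_1}\partial_{\eta_2}\partial_{\eta_3}$ at zero is
$$N(N-1)(N-2)\int g_3\;d\textstyle\bigotimes_i(G_i-\delta_0).$$
Markov's inequality shows that the integral is $\lesssim b$. By multilinearity, the same holds with each $G_i-\delta_0$ replaced by a difference of two such zero-mean laws. Now
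$$\delta_{x+s}-2\delta_x+\delta_{x-s}=4\big\{(\tfrac14\delta_{x+s}+\tfrac14\delta_{x-s}+\tfrac12\delta_{-x})-(\tfrac12\delta_x+\tfrac12\delta_{-x})\big\}.$$
So the function of $(x,s)\in\mathbb R^6$ obtained by taking second differences of $g_3$ in all three variables, with steps $s_i$, is $\lesssim b$ when $|x_i|\le D+1$ and $|s_i|\le1$.

Let $x^0$ lie in the ball $\mathcal B=\{x\in\mathbb R^3:\|x\|\le D\}$. The function just described is $O(p)$ on the polydisc of radius 2 about $(x^0,0)$. Its Taylor polynomial of degree $C\ell$ is therefore within $p^{-2}$ of it on the real unit cube about that point. By Markov's inequality, its derivatives of any fixed order at $(x^0,0)$ are $\lesssim b$. Differentiating twice in each $s_i$, we obtain:
$$\text{every fixed derivative of }\ \partial_1^2\partial_2^2\partial_3^2g_3\ \text{ is }\lesssim b\ \text{ on }\mathcal B.\tag{6.11}$$

*Step 2: rotation invariance.* Both $t$ and the law of $Z$ are invariant under orthogonal maps that fix $(1,\dots,1)$, and hence so is $g$. For each rotation $O$ of $\mathbb R^3$ about $(1,1,1)$, (6.11) therefore also holds for $q_O(\nabla)g_3$, where
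$$q_O(\zeta)=\prod_{i=1}^3(Oe_i\cdot\zeta)^2.$$

These polynomials have no common zero in $\mathbb C^3$ other than the origin. Indeed, for $\zeta\ne0$ each factor is an analytic function of the angle of rotation. No factor vanishes identically, because the orbit of $e_i$ contains $e_1$, $e_2$ and $e_3$.

By Hilbert's Nullstellensatz there is an absolute constant $d$ such that every monomial of degree $d$ is a finite combination of the $q_O$, with fixed polynomial coefficients. Consequently,
$$\text{all derivatives of }g_3\text{ of order }d\text{ or }d+1\text{ are }\lesssim b\text{ on }\mathcal B.\tag{6.12}$$

*Step 3: scale invariance.* The expectation $Ef\{t(cx+cZ)\}$ does not depend on $c>0$. Differentiating at $c=1$ gives $x\cdot\nabla g+\Delta g=0$. If $g^{(n)}$ denotes the homogeneous Taylor term of degree $n$ at the origin, it follows that
$$n\,g^{(n)}=-\Delta g^{(n+2)}.\tag{6.13}$$
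By orthogonal invariance, $g^{(n)}$ is a polynomial in $S_1=\sum x_i$ and $S_2=\sum x_i^2$. These remain algebraically independent on $\mathbb R^3$. Hence (6.12) shows that the coefficients of this polynomial are $\lesssim b$ for $n=d$ and $n=d+1$. Also,
$$\Delta(S_1^iS_2^j)=Ni(i-1)S_1^{i-2}S_2^j+2j(2i+2j+N-2)S_1^iS_2^{j-1}.$$
Downward induction in (6.13) therefore gives the same bound for $1\le n<d$. Finally, $g(0)=P_0f=0$. Taylor's theorem and (6.12) now show that $g_3$ and its gradient are $\lesssim b$ on $\mathcal B$.

*Step 4: cancelling outliers.* Let $\tilde g(a,\nu)$ be the expectation of $f$ at $(a+Z)/\{\chi^2_{N-1}(\nu)/(N-1)\}^{1/2}$, where $\nu$ is the noncentrality. Then
$$g_3(x,-x,s)=\tilde g\{N^{-1/2}s,\ 2x^2+(1-N^{-1})s^2\}.$$
Thus $\tilde g(0,\nu)$ and $\partial_a\tilde g(0,\nu)$ are $\lesssim b$ for $\nu\le D^2$. Both are bounded by $p$ for all $\nu$.

Let $\nu$ be distributed as $(v^{-1}-1)\chi^2_{N-1}$. Then $\chi^2_{N-1}(\nu)$ is distributed as $v^{-1}\chi^2_{N-1}$, so $E\tilde g(a,\nu)=P_{a,v}f$. For large $C_0$ we have $P(\nu>D^2)\le p^{-3}$, and the lemma follows. ∎

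### 6.5 Proof of Theorem 3.2

Put $\tau=(2r\ell)^{1/2}$. We use the following result of Ingster (1997); see also Donoho and Jin (2004). If $\frac12<\beta'<1$ and $r<\rho_0(\beta')$, then samples of size $p$ from $\mathrm N(0,1)$ and from $(1-p^{-\beta'})\mathrm N(0,1)+p^{-\beta'}\mathrm N(\tau,1)$ have laws that merge in total variation.

Sample means are sufficient for unit-variance normal populations. Taking $\beta'$ slightly below $\beta$, we obtain for every $N$ that
$$\inf_\varphi\mathcal R(\varphi)\to1\quad\text{if }r<\rho_0(\beta).\tag{6.14}$$
This settles the case $\beta>\frac34$. Otherwise, by (3.1), we can choose $\alpha\in(0,\pi/4)$, $v_0\in(0,1)$ and $\eta>0$ such that
$$2\alpha/\pi+r(1-v_0)^{-1}\cot^2\alpha<\beta-\eta.\tag{6.15}$$
Let $Q=P_{\tau,1}$ be the law of $t$ for the population $\mathrm N(N^{-1/2}\tau,1)$.

*Step 1: analytic continuation in the variance.* Suppose that $f$ satisfies the hypotheses of Lemma 6.4 with $b=2p^{-1/2}$, and that $P_0f^2\le1$. We claim that
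$$Qf\lesssim p^{-1/2+2\alpha/\pi+r(1-v_0)^{-1}\cot^2\alpha}.\tag{6.16}$$
Let $\tilde f(x)=Ef[x/\{\chi^2_{N-1}/(N-1)\}^{1/2}]$. By Jensen's inequality, $\tilde f=\sum_nc_nHe_n/\sqrt{n!}$ with $\sum c_n^2\le1$. For $i=0,1$ define
$$A_i(y)=\sum_{n\ge0}c_{2n+i}\,\frac{\sqrt{(2n+i)!}}{2^nn!}\,y^n.$$
These functions are holomorphic in the unit disc, and are bounded by a constant for $|y|\le1-v_0$. From $EHe_{2n}(v^{1/2}Z)=(2n)!(v-1)^n/(2^nn!)$ and $He_n'=nHe_{n-1}$ we obtain
$$P_{0,v}f=A_0(v-1),\qquad\partial_aP_{a,v}f\,\big|_{a=0}=v^{1/2}A_1(v-1).$$
Lemma 6.4 therefore gives $A_i\lesssim p^{-1/2}$ on the radius $[-(1-v_0),0]$.

In the unit disc slit along $(-1,0]$, the harmonic measure of the slit at the point $y$ is
$$1-\tfrac4\pi\operatorname{Re}\arctan y^{1/2}\ \ge\ 1-\tfrac4\pi\arctan|y|^{1/2}.$$
The two-constants theorem (see Ransford, 1995), applied in the disc of radius $1-v_0$, yields
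$$A_i(y)\lesssim p^{-1/2+2\alpha/\pi}\qquad\text{for }|y|=(1-v_0)\tan^2\alpha.\tag{6.17}$$

Define
$$L_1(z)=\sum_n\frac{4^nn!\,z^n}{(2n+1)!}=\frac12\int_0^1\frac{e^{zs}\,ds}{(1-s)^{1/2}},\qquad L_0(z)=\sum_n\frac{4^nn!\,z^n}{(2n)!}=1+2zL_1(z).$$
Both are $O\{(1+|z|)e^{|z|}\}$. Integrating around the circle in (6.17), we have
$$Qf=\sum_n\frac{c_n\tau^n}{\sqrt{n!}}=\frac1{2\pi i}\oint\big\{A_0(y)L_0(r\ell/y)+\tau A_1(y)L_1(r\ell/y)\big\}\frac{dy}y.$$
This proves (6.16).

*Step 2: indistinguishable mixtures.* Identify laws with their densities in $L^1(\mathbb R)$. Let $\mathcal C$ be the convex hull of $\mathcal N$, and let $\mathcal K$ be the set of functions
$$\tfrac12(P_1-P_2)+h_1P_0+h_2,\qquad P_1,P_2\in\mathcal C,\quad P_0h_1^2\le p^{-1},\quad\|h_2\|_1\le p^{-1}.$$
This set is convex and symmetric, and contains a neighbourhood of zero. Its support function on $L^\infty$ is
$$s(f)=\tfrac12\sup_{P_1,P_2\in\mathcal N}(P_1-P_2)f+p^{-1/2}(P_0f^2)^{1/2}+p^{-1}\|f\|_\infty.$$
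If $s(f)=p^{-1/2}$, then Step 1 applies to $f-P_0f$.

Put $\xi=2p^{-\beta}$ and $\delta=p^{-\eta}$. By (6.15), (6.16) and homogeneity, for large $p$ we have $\xi(Q-P_0)f\le\delta s(f)$ for all bounded $f$. The Hahn–Banach theorem places $\xi(Q-P_0)$ in the closure of $\delta\mathcal K$, and hence in $2\delta\mathcal K$. That is,
$$\xi(Q-P_0)=\delta(P_1-P_2)+2\delta(h_1P_0+h_2).$$
Define
$$M_0=(1-\delta)P_0+\delta P_1,\qquad M_1=(1-\delta-\xi)P_0+\delta P_2+\xi Q.$$
Then $M_0\ge\frac12P_0$ and $M_1-M_0=d_1+d_2$, where $d_1=2\delta h_1P_0$ and $d_2=2\delta h_2$. Considering which of $|d_1|$ and $|d_2|$ is larger at each point, we find that
$$\int(M_1^{1/2}-M_0^{1/2})^2\le\int\big(4d_1^2/M_0+2|d_2|\big)\le(32\delta^2+4\delta)/p=o(p^{-1}).$$
Hence the $p$-fold products of $M_0$ and $M_1$ merge in total variation.

These products are the laws of $(t_1,\dots,t_p)$ when the populations are drawn independently from two finitely supported priors on $\mathcal F$, and the components are independent. The first prior is supported on $H_0$. Under the second, the number of signals is binomial with mean $2p^{1-\beta}$, so $H_1(\beta,r)$ holds with probability tending to 1. Every test therefore has risk at least $1-o(1)$. ∎

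## APPENDIX

### A.1 Proof of Theorem 4.1

The second assertion was proved in Step 1 of section 6.3. For the first, retain $\tau$, $\xi$, $Q$ and $\mathcal C$ from section 6.5. The assumption $r<\rho_{\rm B}(\beta)$ gives $r<1$ and
$$\beta+(1-\sqrt r)^2>1.\tag{A.1}$$

Repeat the separation argument with the set $\{\frac12(P_1-P_2)+h:P_1,P_2\in\mathcal C,\ \|h\|_1\le p^{-2}\}$. If its support function at $f$ equals $p^{-2}$, then Lemma 6.4 applies to $f-P_0f$ with $b=2p^{-2}$ and $v_0=\frac14$. Hence there is a $\delta=p^{-o(1)}\le\frac14$ such that
$$\delta(P_{0,1/4}-P_0)=\tfrac14(P_1-P_2)+h,\qquad P_1,P_2\in\mathcal C,\quad\|h\|_1\le p^{-2}.$$
Take the null and alternative mixtures to be
$$M_0=\tfrac34P_0+\tfrac14P_2,\qquad M_1=(\tfrac34-\xi)P_0+\tfrac14P_1+\xi Q.$$
Define $Q'$ in the same way as $Q$, but with numerator $Z'=(Z+\tau)\,1\{|Z+\tau|\le(2\ell)^{1/2}\}$. By (A.1), $M_1$ is within $o(p^{-1})$ in total variation of the probability law
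$$M_1'=M_0+\delta(P_{0,1/4}-P_0)+\xi(Q'-P_0).$$

We claim that $|t|$ is stochastically smaller under $M_1'$ than under $M_0$. Conditioning on the denominator, it suffices to show that for all $x\ge0$,
$$\xi\{P(|Z'|>x)-P(|Z|>x)\}\le\delta\,P(x<|Z|\le2x).$$
For $x\le1$ the left side is at most $\xi x$, and the right side is at least $c\delta x$. For $x>1$ the right side is at least $c\delta P(|Z|>x)$. The density ratio of $\mathrm N(\tau,1)$ to $\mathrm N(0,1)$ is at most $p^{2\sqrt r-r}$ on the retained range, so the left side is at most $\xi p^{2\sqrt r-r}P(|Z|>x)$. By (A.1), $\xi p^{2\sqrt r-r}=o(\delta)$. This proves the claim for large $p$.

A monotone test is thus no more likely to reject under the product of $M_1'$ than under the product of $M_0$. As in section 6.5, its risk is at least $1-o(1)$. ∎

### A.2 Proof of Theorem 4.2

The lower bound is (6.14). Either hypothesis implies that $N/\ell\to\infty$. The function $f=He_n/\sqrt{n!}$ satisfies $|f(t)|\le e^{t^2/4}$ (Indritz, 1961). Step 1 of section 6.3 therefore applies unchanged, and we need only verify (i) and (ii). Again let $m\to m_0$.

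First we show that, for each fixed $\delta>0$,
$$P(J\le\delta_p\ell,\ v\le1-\delta)=O(p^{-1/2}).\tag{A.2}$$
Put $Y_i=(X_i-\mu)^2$. By the first assertion of Proposition 6.2, and since $\mu\to0$, the probability is at most $2P\{\sum_i(Y_i-1)\ge\delta N/2\}$ for large $p$.

If $\Psi(x)=x^k$, this is $O(N^{1-k/2})$. For $k\le4$ we use the inequality $E|\sum_i(Y_i-1)|^{k/2}\le2NE|Y_1-1|^{k/2}$ of von Bahr and Esseen (1965). For $k>4$ we use the Fuk–Nagaev bound $P\{\sum_i(Y_i-1)\ge x\}\le CNx^{-k/2}+e^{-cx^2/N}$ (Nagaev, 1979).

If $\Psi(x)=\exp(x^\gamma)$, then $P(\max_iY_i>N)\le NB\exp(-N^{\gamma/2})$. With $s=\frac12N^{\gamma/2-1}$ we have $sY\le\frac12Y^{\gamma/2}$ when $Y\le N$. Hence $E\exp\{sY1(Y\le N)\}\le1+s+Cs^2$, and Chernoff's bound makes the probability $O\{\exp(-cN^{\gamma/2})\}$. In both cases (A.2) follows.

For every configuration, $|I^*|\le H(\frac12)\le p^{m^2/2+o(1)}$. Configurations with $v\le1-\delta$ therefore contribute at most $p^{-1/2+m^2/2+o(1)}$ to $|I(f)|$.

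Next, (6.1) gives
$$I^*=\frac{\sqrt{n!}}{\ell^{n/2}}\;\frac1{2\pi i}\oint\exp\big[\ell\{v^{1/2}mz+\tfrac12(v-1)z^2+\omega_1(z)\}\big]\frac{dz}{z^{n+1}},$$
and the first factor is $p^{(\lambda/2)\log(\lambda/e)+o(1)}$. Consider configurations with $v\to1$. If $m_0=0$, integration around a large fixed circle gives $|I^*|\le p^{-1}$.

If $m_0\ne0$, we may assume that $m_0>0$, since $n$ is even. Put $z=e^\theta$. The exponent, divided by $\ell$, is real for real $\theta$ and converges locally uniformly to $m_0e^\theta-\lambda\theta$. It has a real critical point converging to $\log(\lambda/m_0)$. On the vertical segment $|\operatorname{Im}\theta|\le\pi$ through the limit point, the real part of the limiting exponent has a unique, nondegenerate maximum on the real axis. Laplace's method gives
$$I^*=p^{(\lambda/2)\log(em_0^2/\lambda)+o(1)}>0.$$

As in section 6.3, there is a fixed $\delta>0$ such that for $v>1-\delta$ and large $p$ we have $|I^*|\le p^{-1}$ if $m_0=0$, and $I^*\ge0$ otherwise. Together with the bound for $v\le1-\delta$, this proves (i).

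For (ii), choose $\lambda\in\Lambda$ within $\epsilon$ of $2r$. When $2r\le m_0^2\le\frac12$, the last exponent is at least $\frac12\lambda\log(2er/\lambda)$. As $\epsilon\to0$ this tends to $r$, and $r>(\beta-\frac12)_+$. Configurations with $v\le1-\delta$ contribute at most $p^{-1/4+o(1)}$, and $v\to1$ in probability. Hence (ii) holds for small $\epsilon$. The sequence $\epsilon_p$ is obtained by diagonalisation, as before. ∎
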